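\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A mean value argument for the uniform convergence of graph Laplacian regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of the theorem of Garc\'ia Trillos and Murray on the uniform convergence of graph Laplacian regressors, for noisy labels on a manifold and a general strongly convex loss. The randomness of the graph and that of the labels are handled together, by one application of Bernstein's inequality. A mean value formula then reduces the remaining error to quantities that can be read off the limiting equation, so that no H\"older, Schauder or interpolation estimates are needed. The resulting bound is slightly stronger than the original one.
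\end{abstract}

\maketitle

\section{Introduction}

In this paper we revisit the consistency of regression with graph Laplacian regularization. Given data points $X=\{x_1,\dots,x_n\}$, noisy labels $y_1,\dots,y_n$ and a weighted graph $\Gamma=(X,w)$, the regressor is the function $u:X\to\R$ that minimizes
\begin{equation}\label{eq:min}
\frac{\beta}{4}\sum_{i,j}w_{ij}|u(x_i)-u(x_j)|^2+\sum_i F(u(x_i)-y_i),
\end{equation}
where $F$ is a convex loss and $\beta>0$ sets the amount of smoothing. Equivalently, with $f=F'$, it solves the graph PDE
\begin{equation}\label{eq:graph}
\beta\Delta_\Gamma u+f(u-y)=0,\qquad \Delta_\Gamma u(x_i):=\sum_{j=1}^n w_{ij}\big(u(x_i)-u(x_j)\big).
\end{equation}

Suppose that the data are sampled from a manifold $\M$ and that the graph joins points within distance $\e$. Garc\'ia Trillos and Murray \cite{GTM} proved that $u$ is then uniformly close to the solution $v$ of a homogenized PDE on $\M$, and hence to a (modified) trend, with explicit rates. We keep two ideas from their work: the maximum principle on the graph, and a noise dependent correction of $v$ of size $\e^2/\beta$. Most of the remaining work can be avoided, thanks to the following observations.

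\begin{itemize}
\item If the correction is normalized by the \emph{expected} degree of a vertex, rather than its actual degree, then its value at $x_i$ depends on $(x_i,y_i)$ alone. Given this pair, the graph Laplacian of the corrected function at $x_i$ is a single i.i.d.\ sum, whose mean cancels the noise exactly. One concentration estimate replaces three.

\item The bias of the graph Laplacian can be measured by $\Delta_\M v$ and $\Delta_\M^2v$, rather than by the third derivatives of $v$. The maximum principle bounds the first quantity, and the chain rule applied to the PDE bounds the second. This replaces the quantitative regularity theory in \cite{GTM}.
\end{itemize}

Section \ref{sec:setup} describes the problem and states the results. Section \ref{sec:lit} relates our argument to earlier work. Section \ref{sec:proofs} contains the proofs, and the routine existence of $v$ is checked in an appendix.

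\section{Problem set-up and main results}\label{sec:setup}

\subsection{Set-up}

Our assumptions are those of \cite{GTM}. Let $\M\subset\R^d$ be a smooth compact $m$-dimensional submanifold, without boundary and of volume one. The points $x_i$ are independent and uniform on $\M$, and
\[
y_i=\mu(x_i)+\xi_i,\qquad \mu\in C^2(\M).
\]
The $\xi_i$ are i.i.d.\ with density $p$, centered, independent of the points, and bounded in absolute value by a fixed constant $\sigma$. The loss $F:\R\to[0,\infty)$ is smooth, with $F(0)=0$ and $F''>0$. Thus $f$ is strictly increasing and $f(0)=0$. We set
\[
K:=\|\mu\|_\infty+\sigma,\qquad c_1:=\min_{[-2K,2K]}f'>0,\qquad \beta_*:=\min\{\beta,1\}.
\]
We write $h_i=h(x_i)$ and $\|h\|_X=\max_i|h_i|$, while $\|h\|_\infty$ is the supremum norm on $\M$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $\M$, $F$, $\sigma$, $\|\mu\|_{C^2}$ and the kernel $\eta$ below.

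\subsubsection{The graph and its average}

Let $\eta:[0,\infty)\to[0,\infty)$ be Lipschitz and non-increasing, vanish outside $[0,1]$, and satisfy $\int_{\R^m}\eta(|z|)\,dz=1$. The weights are $w_{ij}=k(x_i,x_j)/n$, where
\[
k(x,x'):=\frac{2}{\tau_\eta\e^{m+2}}\,\eta\Big(\frac{|x-x'|}{\e}\Big),\qquad \tau_\eta:=\int_{\R^m}z_1^2\,\eta(|z|)\,dz .
\]
Since \eqref{eq:min} is strictly convex and coercive, \eqref{eq:graph} has exactly one solution $u$. The expected degree and the non-local Laplacian are
\[
D(x):=\int_\M k(x,x')\,dvol_\M(x'),\qquad \Delta_\e h(x):=\int_\M k(x,x')\big(h(x)-h(x')\big)\,dvol_\M(x').
\]

\subsubsection{The limiting PDE}

With $\Delta_\M:=-\operatorname{div}\nabla$, the homogenized equation is
\begin{equation}\label{eq:pde}
\beta\Delta_\M v+\bar f(v-\mu)=0,\qquad \bar f(t):=\int_\R f(t-s)p(s)\,ds .
\end{equation}
The function $\bar f$ is smooth and strictly increasing, and $\bar f(-\sigma)\le0\le\bar f(\sigma)$. It therefore has a unique zero $\theta\in[-\sigma,\sigma]$. The modified trend $\mu_f$, defined by $\bar f(\mu_f-\mu)=0$, is just $\mu+\theta$.

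\subsection{Main results and discussion}

The main theorem compares the regressor with its homogenized counterpart.

\begin{theorem}[Sample error]\label{thm:var}
Let $\beta,\e,\delta,\zeta>0$, let $u$ solve \eqref{eq:graph} and let $v$ solve \eqref{eq:pde}. With probability at least $1-2n\exp\big(-cn\e^m\min\{\zeta,\e\delta\}^2\big)$,
\[
\max_{i=1,\dots,n}|u(x_i)-v(x_i)|\le C\Big(\frac{\e^2}{\beta}+\zeta+\beta\delta+\beta_*\e\Big).
\]
\end{theorem}

This contains \cite[Theorem 2.1]{GTM}. There the last term is $\beta^{1/2}\e\ge\beta_*\e$, and the probability of failure is bounded by the larger quantity
\[
4n\exp\Big(-\frac{cn\delta^2\e^{m+2}}{1+\e\delta}\Big)+4n\exp(-cn\e^m\zeta^2)+4n\exp(-cn\e^m).
\]

We use the maximum principle in the following form, which is short enough to prove at once.

\begin{proposition}[Maximum principle]\label{prop:max}
We have $\|u\|_X\le K$. Moreover, for any $h,V:X\to\R$ with $\|h\|_X\le K$,
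\[
\|u-h\|_X\le 2\|V-h\|_X+\frac{R}{c_1},\qquad R:=\|\beta\Delta_\Gamma V+f(h-y)\|_X .
\]
\end{proposition}

\begin{proof}
The graph Laplacian of a function is non-negative at its maximum. If $u$ is largest at $x_i$, then \eqref{eq:graph} gives $f(u_i-y_i)\le0$, so $u_i\le y_i\le K$. In the same way $u\ge-K$. If $u-V$ is largest at $x_i$, then
\[
f(u_i-y_i)=-\beta\Delta_\Gamma u(x_i)\le-\beta\Delta_\Gamma V(x_i)\le f(h_i-y_i)+R .
\]
Both arguments of $f$ lie in $[-2K,2K]$, so $u_i-h_i\le R/c_1$. By the choice of $i$, we have $u_j-h_j\le u_i-h_i+2\|V-h\|_X$ for every $j$. The lower bound is symmetric.
\end{proof}

To prove Theorem \ref{thm:var} we thus need a function $V$ close to $v$ with a small residual $R$. We will take
\begin{equation}\label{eq:V}
V_i:=v_i-\frac{N_i}{\beta D(x_i)},\qquad N_i:=f(v_i-y_i)-\bar f(v_i-\mu_i).
\end{equation}
The next theorem collects everything that we need to know about $v$.

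\begin{theorem}[A priori bounds and approximation error]\label{thm:bias}
For every $\beta>0$, equation \eqref{eq:pde} has a unique solution $v\in C^2(\M)$. It satisfies $\|v\|_\infty\le K$ and $\|v-\mu_f\|_\infty\le\beta\|\Delta_\M\mu\|_\infty/c_1$. Furthermore $\Delta_\M v\in C^2(\M)$, and
\begin{equation}\label{eq:apriori}
\beta\|\Delta_\M v\|_\infty\le C\beta_*,\qquad \beta\|\Delta_\M^2v\|_\infty\le C .
\end{equation}
\end{theorem}

The triangle inequality and the bound $\beta_*\e\le\e\le\beta+\e^2/\beta$ now give the consistency theorem \cite[Theorem 2.4]{GTM}.

\begin{theorem}\label{thm:cons}
With the probability stated in Theorem \ref{thm:var},
\[
\max_{i=1,\dots,n}|u(x_i)-\mu_f(x_i)|\le C\Big(\beta+\frac{\e^2}{\beta}+\zeta+\beta\delta\Big).
\]
In particular, for $\delta=1$ and $\zeta=\beta=\e$, the error is at most $C\e$ with probability at least $1-2n\exp(-cn\e^{m+2})$.
\end{theorem}

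When $\e$ is a large multiple of $(\log n/n)^{1/(m+2)}$, the error is of that order with high probability.

\begin{remark}
The auxiliary result \cite[Theorem 2.3]{GTM} also lists $C^2$, $C^3$ and $C^4$ bounds for $v$, which we neither use nor reprove. Unlike \eqref{eq:apriori}, the $C^4$ bound requires more than $\mu\in C^2$. For example, take the square loss on a flat two-dimensional torus. Let $h$ equal $\operatorname{Re}(z^4)\log\log(1/|z|)$ near the origin and be smooth elsewhere. Then $\mu:=\Delta_\M h\in C^2$, but $h\notin C^4$. Since $\Delta_\M(\beta v-h)=-v$, elliptic regularity gives $\beta v-h\in C^4$, so $v\notin C^4$.
\end{remark}

\section{Related work and comparison of techniques}\label{sec:lit}

\subsection{Large sample limits of Laplacian regularization}

Pointwise consistency of graph Laplacians is studied in, among others, \cite{GK,HAL}. It is combined with a maximum principle, for noiseless labels, in \cite{Calder,SWO}. The only proof of the uniform estimate for noisy labels and a general loss that we know of is the one in \cite{GTM}. Later work obtains mean square rates for the quadratic loss: see \cite{GBT} for trends in a Sobolev class, and \cite{GTMT} for powers of the graph Laplacian on a torus. Both papers treat the randomness of the labels and that of the points in separate steps.

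Neither of our devices is new in its general form. Adding a small oscillating corrector to a test function before applying the maximum principle is the perturbed test function method of Evans \cite{Evans}. Expanding spherical means in powers of the Laplacian, by iterating the divergence theorem, is the classical route to Pizzetti's formula \cite[Chapter IV]{CH}; see \cite{GW} for Riemannian versions.

\subsection{The present argument vs.\ the barrier argument}

The function \eqref{eq:V} is modeled on the barriers of \cite{GTM}, which have the empirical degree in the denominator. Each value of those barriers depends on the whole point cloud. Accordingly, \cite{GTM} proves one concentration estimate for $\Delta_\Gamma v$, a second, conditional on the points, for weighted averages of the noise, and a third for the degrees. Here none of these quantities is estimated on its own.

On the analytic side, \cite{GTM} compares $\Delta_\e v$ with $\Delta_\M v$ by a Taylor expansion, and so must track $\|v\|_{C^3}$ as $\beta\to0$. This is done through the De Giorgi--Nash--Moser estimate, two applications of the Schauder estimates, and an interpolation inequality. Apart from the maximum principle, the only elliptic estimate in our error bounds is the gradient bound \eqref{eq:green} below, in which $\beta$ does not appear.

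\section{Proof of the main results}\label{sec:proofs}

We rely on three textbook facts.

\smallskip
\noindent\emph{Normal coordinates.} Identify the tangent space at $x$ with $\R^m$, and let $J_x$ be the Jacobian of $\exp_x$. There is $\e_0\in(0,1]$, less than half the injectivity radius, such that
\begin{equation}\label{eq:normal}
J_x(z)=1+O(|z|^2),\qquad |\exp_x(z)-x|=|z|+O(|z|^3)\qquad\text{for }|z|\le2\e_0,
\end{equation}
and such that points of $\M$ within Euclidean distance $\e\le\e_0$ are within geodesic distance $2\e$.

\smallskip
\noindent\emph{Gradient bound.} For every $h\in C^2(\M)$,
\begin{equation}\label{eq:green}
\|\nabla h\|_\infty\le C\|\Delta_\M h\|_\infty .
\end{equation}
Indeed, on each component of $\M$ we have $\nabla h(x)=\int\nabla_xG(x,x')\Delta_\M h(x')\,dvol_\M(x')$, where the Green function obeys the integrable bound $|\nabla_xG(x,x')|\le C|x-x'|^{1-m}$ \cite[Theorem 4.13]{Aubin}. For $m=1$ it is enough to integrate $h''$ from a critical point.

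\smallskip
\noindent\emph{Bernstein's inequality} \cite[Chapter 2]{BLM}. If $Z_j$ are independent and centered, with $|Z_j|\le B$ and $\sum_j\E Z_j^2\le Q$, then for $\lambda>0$,
\begin{equation}\label{eq:bern}
\Prob\Big(\Big|\sum_jZ_j\Big|>\lambda\Big)\le2\exp\Big(-\frac{\lambda^2}{2Q+2B\lambda/3}\Big).
\end{equation}

\subsection{PDE estimates}

\begin{proof}[Proof of the bounds in Theorem \ref{thm:bias}]
Let $v\in C^2(\M)$ solve \eqref{eq:pde}, and put $g=v-\mu$. At a maximum of $v$ we have $\bar f(g)=-\beta\Delta_\M v\le0$, so $v\le\mu+\theta\le K$ there. At a maximum of $g$, which is also a maximum of $\bar f(g)$, we have $\bar f(g)=-\beta\Delta_\M v\le-\beta\Delta_\M\mu$. Treating minima in the same way, we get
\[
\|v\|_\infty\le K,\qquad \beta\|\Delta_\M v\|_\infty=\|\bar f(g)\|_\infty\le\beta\|\Delta_\M\mu\|_\infty .
\]
The approximation error follows, because $c_1|v-\mu_f|\le|\bar f(g)-\bar f(\theta)|=|\bar f(g)|$. So does the first bound in \eqref{eq:apriori}, because also $\|\bar f(g)\|_\infty\le C$. Finally, $\beta\Delta_\M v=-\bar f(g)$ is $C^2$, and
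\[
\beta\Delta_\M^2v=-\bar f'(g)\,\Delta_\M g+\bar f''(g)\,|\nabla g|^2 .
\]
This is bounded, by $\|\Delta_\M g\|_\infty\le2\|\Delta_\M\mu\|_\infty$ and \eqref{eq:green}.
\end{proof}

We now show that the two quantities in \eqref{eq:apriori} control the bias of the graph Laplacian.

\begin{lemma}[Mean value estimate]\label{lem:mean}
After decreasing $\e_0$ if necessary, for $\e\le\e_0$ we have $c\le\e^2D\le C$ on $\M$. Moreover, if $h$ and $\Delta_\M h$ belong to $C^2(\M)$, then
\[
\|\Delta_\e h-\Delta_\M h\|_\infty\le CE,\qquad E:=\e\|\Delta_\M h\|_\infty+\e^2\|\Delta_\M^2h\|_\infty .
\]
\end{lemma}

\begin{proof}
Fix $x\in\M$. Define the spherical mean $S_g(r):=\int g(\exp_x(r\omega))\,d\omega$, where $d\omega$ is the uniform probability measure on the unit sphere of $\R^m$. For $g\in C^2(\M)$ and $0<r\le\e$, the divergence theorem on the geodesic ball of radius $r$ reads, in polar coordinates,
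\[
-r^{m-1}\int\partial_r\big[g(\exp_x(r\omega))\big]J_x(r\omega)\,d\omega
=\int_0^rs^{m-1}\int(\Delta_\M g)(\exp_x(s\omega))\,J_x(s\omega)\,d\omega\,ds .
\]
We replace $J_x$ by $1$ on both sides. By \eqref{eq:normal} and \eqref{eq:green},
\begin{equation}\label{eq:div}
-r^{m-1}S_g'(r)=\int_0^rs^{m-1}S_{\Delta_\M g}(s)\,ds+O\big(r^{m+1}\|\Delta_\M g\|_\infty\big).
\end{equation}
In particular $|S_g'(r)|\le Cr\|\Delta_\M g\|_\infty$. For $g=\Delta_\M h$ this shows that $S_{\Delta_\M h}(s)=\Delta_\M h(x)+O(E)$ when $s\le\e$. Then \eqref{eq:div} with $g=h$ gives $-S_h'(r)=\frac rm(\Delta_\M h(x)+O(E))$, and hence
\begin{equation}\label{eq:pizzetti}
h(x)-S_h(r)=\frac{r^2}{2m}\big(\Delta_\M h(x)+O(E)\big),\qquad r\le\e .
\end{equation}

It remains to average over $r$. Let $k_0(z):=2\tau_\eta^{-1}\e^{-m-2}\eta(|z|/\e)$, so that $\int_{\R^m}k_0(z)|z|^2dz=2m$. Since $\eta$ is Lipschitz, \eqref{eq:normal} gives
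\[
k(x,\exp_x(z))\,J_x(z)=k_0(z)+O(\e^{-m})\qquad\text{for }|z|\le2\e,
\]
and this ball covers the supports of both kernels. Therefore $D(x)=2\tau_\eta^{-1}\e^{-2}+O(1)$, and
\[
\Delta_\e h(x)=\int_{\R^m}k_0(z)\big(h(x)-S_h(|z|)\big)\,dz+O(\e\|\nabla h\|_\infty)=\Delta_\M h(x)+O(E),
\]
where the last step uses \eqref{eq:pizzetti} and \eqref{eq:green}.
\end{proof}

\subsection{The probabilistic estimate}

\begin{proof}[Proof of Theorem \ref{thm:var}]
Set $t:=\min\{\zeta,\e\delta\}$ and $b:=1+\beta/\e$. Note that
\begin{equation}\label{eq:elem}
bt\le\zeta+\beta\delta,\qquad \min\{\e,\e^2\}\le\frac{\e^2}{\beta}+\beta_*\e .
\end{equation}
Since $\|u-v\|_X\le2K$ always holds, we may assume that $\e\le\e_0$ and $t\le1$. We may also assume that $t\ge1/n$, since otherwise the stated probability is negative for $c\le1/2$.

Let $V$ and $N$ be as in \eqref{eq:V}. Then $V_j$ is a function of $(x_j,\xi_j)$ alone, and $\E[V_j\mid x_j]=v(x_j)$ by the definition of $\bar f$. As $|N_j|\le C$ and $D\ge c\e^{-2}$,
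\begin{equation}\label{eq:close}
\|V-v\|_X\le C\e^2/\beta .
\end{equation}

Fix $i$, condition on $(x_i,\xi_i)$, and write $\E_i$ for the conditional expectation. We have
\[
\beta\Delta_\Gamma V(x_i)=\frac1n\sum_{j\ne i}U_j,\qquad U_j:=\beta\,k(x_i,x_j)(V_i-V_j),
\]
and the $U_j$ with $j\neq i$ are i.i.d., with mean
\[
a:=\E_iU_j=\beta\int_\M k(x_i,x')\big(V_i-v(x')\big)\,dvol_\M(x')=\beta\Delta_\e v(x_i)-N_i .
\]
By \eqref{eq:pde}, $N_i=f(v_i-y_i)+\beta\Delta_\M v(x_i)$. So the noise cancels, and Lemma \ref{lem:mean} and \eqref{eq:apriori} yield
\begin{equation}\label{eq:cancel}
|a+f(v_i-y_i)|=\beta\,|\Delta_\e v(x_i)-\Delta_\M v(x_i)|\le C(\beta_*\e+\e^2).
\end{equation}

Next, $\|\nabla v\|_\infty\le C$ by \eqref{eq:green} and \eqref{eq:apriori}. Together with \eqref{eq:close}, this shows that $\beta|V_i-V_j|\le C(\beta\e+\e^2)=Cb\e^2$ whenever $k(x_i,x_j)\ne0$. Since $\e^2k\le C\e^{-m}$ and $\e^2D\le C$, it follows that
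\[
|U_j|\le Cb\e^{-m},\qquad |a|\le\E_i|U_j|\le Cb,\qquad \E_iU_j^2\le Cb^2\e^{-m}.
\]
Apply \eqref{eq:bern} to $Z_j=U_j-a$ with $\lambda=nbt$, and recall that $1/n\le t\le1$. Outside an event of probability at most $2\exp(-cn\e^mt^2)$,
\begin{equation}\label{eq:dev}
|\beta\Delta_\Gamma V(x_i)-a|\le\frac1n\Big|\sum_{j\ne i}(U_j-a)\Big|+\frac{|a|}{n}\le Cbt .
\end{equation}

We remove the conditioning, take a union bound over $i$, and add \eqref{eq:cancel} to \eqref{eq:dev}. With probability at least $1-2n\exp(-cn\e^mt^2)$,
\[
\|\beta\Delta_\Gamma V+f(v-y)\|_X\le C(bt+\beta_*\e+\e^2).
\]
Proposition \ref{prop:max} with $h=v$, combined with \eqref{eq:close} and \eqref{eq:elem}, completes the proof.
\end{proof}

\appendix

\section{Existence and uniqueness in Theorem \ref{thm:bias}}

We use only the solvability of the linear equation \cite[Chapters 6 and 8]{GT}. For $\Lambda>0$ and $g\in C^0(\M)$, the equation $\beta\Delta_\M w+\Lambda w=g$ has a unique weak solution $w=\mathcal Rg$. This solution is $C^1$, satisfies $\Lambda\|w\|_\infty\le\|g\|_\infty$, and is $C^2$ if $g$ is $C^1$.

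Take $\Lambda:=\max_{[-2K,2K]}f'$. For each $x$, the function $s\mapsto\Lambda s-\bar f(s-\mu(x))$ has derivative in $[0,\Lambda-c_1]$ on $[-K,K]$. It maps this interval into $[-\Lambda K,\Lambda K]$, because $\bar f(-K-\mu)\le0\le\bar f(K-\mu)$. Hence
\[
h\mapsto\mathcal R\big(\Lambda h-\bar f(h-\mu)\big)
\]
is a contraction of $\{h\in C^0(\M):\|h\|_\infty\le K\}$. Its fixed point is $C^1$, therefore $C^2$, and solves \eqref{eq:pde}. Conversely, we showed in Section \ref{sec:proofs} that every $C^2$ solution satisfies $\|v\|_\infty\le K$, so it must be this fixed point. \qed

\end{document}
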